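\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm,esint,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem*{question*}{Question}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\KL}{KL}

\title[Multi-target detection with rotations for large random images]{The optimal error of multi-target detection with rotations for large random images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Multi-target detection, autocorrelation analysis, bispectrum, high-dimensional estimation, frequency marching, cryo-EM.}

\begin{document}

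\begin{abstract}
We study the estimation of a planar image from one noisy measurement that contains $p$ well-separated, uniformly rotated copies of it at unknown positions. The image has independent standard Gaussian coefficients in the harmonics of the disc up to a large frequency $n$. The copies have density $\gamma$, and the noise is white of level $\sigma\ge n$, so that single copies cannot be detected reliably. Suppose that $\gamma p$ exceeds a constant multiple of $\sigma^6$, where the constant depends on the confidence level but not on $n$. We show that the third-order autocorrelation then gives the image, up to a rigid motion and at all frequencies up to $3n/2$, with relative squared error $O(\sigma^6/(\gamma pn))$ plus an exponentially small term. The method is a look-up in a table of fixed size followed by $O(\log n)$ linear least squares problems. If $p$ is polynomial in $n$ and $\gamma\le1/144$, no estimator improves on this error by more than a constant factor for worst-case positions.
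\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Let $D$ be the unit disc, and let $V_n$ be the space of real functions spanned by the Dirichlet Laplacian eigenfunctions of $D$ with eigenvalue at most $n^2$, extended by zero to the plane. By Weyl's law, $d:=\dim V_n=(1+o(1))n^2/4$. Our target is the random band-limited image
\begin{equation}\label{prior}
f=\sum_{j=1}^d\alpha_j\psi_j,
\end{equation}
where $\psi_1,\ldots,\psi_d$ is an orthonormal basis of real eigenfunctions and the $\alpha_j$ are independent standard Gaussians. A rigid motion $g=(t,\theta)\in G:=SE(2)$ acts by $(gf)(y)=f(R_{-\theta}(y-t))$, where $R_\theta$ is the rotation by $\theta$. On the square $[0,m]^2$ we observe
\begin{equation}\label{model}
M(dy)=\sum_{j=1}^p(g_jf)(y)\,dy+\sigma W(dy),\qquad g_j=(t_j,\phi_j).
\end{equation}
Here $W$ is standard white noise, the angles $\phi_j$ are uniform, and all random objects are independent. The positions $t_j\in[1,m-1]^2$ are unknown. They are \emph{admissible} if $|t_i-t_j|\ge4$ for $i\ne j$. The numbers $n$ and $p$ are known, and $\gamma:=p/m^2$ is the density.

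This is multi-target detection (MTD) with rotations, as posed by Bendory, Lan, Marshall, Rukshin and Singer \cite{source}, with the pixel grid replaced by a continuous measurement. On pixels of side $1/n$, the signal-to-noise ratio per pixel would be of order $\sigma^{-2}$. We assume that $\sigma\ge n$. Since $\|f\|\approx n/2$, a single copy then cannot be told reliably from noise, even if $f$ and the pose are known.

Let $F(k)=\int f(y)e^{-ik\cdot y}dy$, and let $gF$ be the Fourier transform of $gf$. We measure the error of an estimate $\widehat F$ by
$$
\err(\widehat F):=\frac1{n^2}\inf_{g\in G}\int_{|k|\le3n/2}|\widehat F-gF|^2\,dk .
$$
Every $h\in V_n$ satisfies $\|\nabla h\|\le n\|h\|$, so its transform $H$ satisfies
\begin{equation}\label{band}
\int_{|k|\le3n/2}|H|^2\ge\frac59\int_{\R^2}|H|^2 .
\end{equation}
Thus $\err$ is a relative squared error, in a norm that is equivalent to the $L^2$ norm on $V_n$.

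\begin{question*}
How accurately can $f$ be estimated from $M$, as a function of $n$, $\sigma$, $\gamma$ and $p$? Does autocorrelation analysis reach that accuracy when the image is large?
\end{question*}

The following two theorems answer both parts in the range $\gamma p\gtrsim\sigma^6$. Throughout, $c$ and $C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

\begin{theorem}\label{upper}
For every $\delta\in(0,1)$ there are a constant $C_\delta$ and an estimator $\widehat F$ with the following property. If $n\ge C_\delta$, $\sigma\ge n$ and $\gamma p\ge C_\delta\sigma^6$, then for all admissible positions, with probability at least $1-\delta$,
$$
\err(\widehat F)\le C\frac{\sigma^6}{\gamma pn}+e^{-cn}.
$$
The estimator uses only the third-order autocorrelation of $M$. It makes one look-up in a finite table that depends only on $\delta$, and then solves $O(\log n)$ linear least squares problems with $O(n^2)$ unknowns.
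\end{theorem}

\begin{theorem}\label{lower}
For every $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. Let $A\ge1$, let $n$ be large in terms of $A$ and $\delta$, and suppose that $\sigma\ge n$, $\gamma\le1/144$ and $p\le n^A$. For every estimator $\widehat F$ there are admissible positions such that, with probability at least $1-\delta$,
$$
\err(\widehat F)\ge c_\delta\min\Big\{1,\frac{\sigma^6}{\gamma pn}\Big\}.
$$
\end{theorem}

Both probabilities include the randomness of $f$. In particular, $C_\delta\sigma^6/\gamma$ copies give relative squared error $O(1/n)$, and this number of copies carries no further factor of $n$ or $\log n$. With known poses the error would be of order $\sigma^2/p$. Where both theorems apply, not knowing the poses therefore costs a factor of order $\sigma^4/(\gamma n)$, which is at least $n^3/\gamma$.

\section{Motivation and related work}

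\subsection{Motivation}
In cryo-electron microscopy (cryo-EM), small molecules cannot be located in the micrograph. It was proposed in \cite{toward} to reconstruct them directly from autocorrelations of the micrograph, and \eqref{model} is the planar model of this proposal. Since images of interest have many coefficients, uniqueness alone does not settle whether the approach is viable. The inversion could become unstable as the resolution grows, it could require a global search in a high dimension, or it could waste most of the information in the data. Our results exclude all three possibilities for the images \eqref{prior}.

\begin{remark}[Origin of the rate]
The invariant is a function of a triangle, so at resolution $n$ it has about $n^3$ independent values, against $n^2$ unknowns. The factor $1/n$ in the error says that this redundancy can be used in full.
\end{remark}

\subsection{Related work}
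The invariant that we use was inverted numerically, by non-convex least squares, in \cite{marshall,source}. Those papers observe stable recovery. The second proves a recovery theorem for a one-dimensional analogue, and lists the planar theorem and the regime of large images as future work.

For a fixed image, Balanov, Bendory and Edidin \cite{rigid} extract the $j$-th rotational moment from the autocorrelation of order $j+2$. When third moments identify the image, this gives an upper bound of order $\sigma^{10}$ on the number of copies, against a lower bound of order $\sigma^6$. Their argument needs a nonzero correlation between antipodal boundary values, which fails in $V_n$. Little, Sanz-Alonso, Sweeney and Yang \cite{functional} prove error bounds for continuous MTD without rotations.

Rates that are explicit in the dimension are known for multi-reference alignment, where the copies are already extracted and the group is compact. Dou, Fan and Zhou \cite{dou} find the minimax rate on the circle, and Romanov, Bendory and Ordentlich \cite{romanov} treat Gaussian signals under cyclic shifts. Theorems \ref{upper} and \ref{lower} are a counterpart of the high-noise result of \cite{dou}. On the circle, each value of the bispectrum is a single product, so the phases solve a linear system. Here each value is an average of about $n$ products, and that reduction is not available.

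Recovering high frequencies from lower ones is the classical idea of frequency marching \cite{sadler,barnett}; a dyadic recursion for other group actions appears in \cite{weicht}. Our lower bound combines the moment expansion of divergences from \cite{bandeira} with a mutual information argument in the spirit of \cite{romanov}.

\section{Invariant features}

\subsection{The bispectrum}
Functions of frequency are taken to be Hermitian, $a(-k)=\overline{a(k)}$, so their $L^2$ inner products are real. We write $\fint$ for an average over an angle, and $a_S$ for the function $a1_S$. With $k_3=-k_1-k_2$, define
$$
T(a,b,c)(k_1,k_2):=\fint a(R_\theta k_1)\,b(R_\theta k_2)\,c(R_\theta k_3)\,d\theta .
$$
Then $T(ga,gb,gc)=T(a,b,c)$ for $g\in G$. The \emph{bispectrum} $B_F:=T(F,F,F)$ is the Fourier transform of the rotationally averaged third-order autocorrelation of $f$. The derivative of $a\mapsto B_a$ is
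$$
J_ah:=T(h,a,a)+T(a,h,a)+T(a,a,h).
$$
In polar coordinates, let $\|a\|_\circ^2:=\operatorname{ess\,sup}_r\fint|a(r,\theta)|^2d\theta$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\begin{gather}
\|T(a,b,c)\|\le\|a\|_\circ\|b\|\|c\|,\label{crude}\\
\ip{T(a,b,c)}{T(a',b',c')}=\int_G\ip a{ga'}\ip b{gb'}\ip c{gc'}\,dg,\label{planch}
\end{gather}
where $dg=(2\pi)^{-3}dt\,d\theta$. The norm $\|T(a,b,c)\|$ is symmetric in $a,b,c$.

\subsection{Estimation from the measurement}
Define
$$
\widehat B(k_1,k_2):=\frac1p\int_{\operatorname{diam}\{y_1,y_2,y_3\}<2}e^{-i\sum_jk_j\cdot y_j}\,M(dy_1)M(dy_2)M(dy_3).
$$
The diagonals are omitted, as in a multiple Wiener--It\^o integral. Put
$$
N:=\widehat B-B_F,\qquad\eta^2:=\frac{\sigma^6}{\gamma p}.
$$

\begin{lemma}\label{noise}
Fix $f\in V_n$ with $\|f\|\le n\le\sigma$, and suppose that $\eta\le1$. Then $\E|N(k_1,k_2)|^2\lesssim\eta^2$ at every point.

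Further, let $1\le K\le n$, and let $\Psi$ map a subset of the unit ball of a Euclidean space of dimension $O(K^2)$ to Hermitian functions on a bounded subset of $\R^4$. If $\Psi$ is bounded by $L$ and $L$-Lipschitz in the $L^2$ norm, then $\sup|\ip N\Psi|\lesssim\eta KL$ with probability at least $1-e^{-K^2}$.
\end{lemma}

The proofs of the three results of this section are in Appendix \ref{app}.

\subsection{Stability at one scale}
For a scale $K\le n$, put
$$
\Omega=\{K/2\le|k|\le K\},\qquad\Delta=\{|k|\le3K/2\},\qquad u=F_\Omega .
$$
Let $\cP_s$ be the space of Hermitian polynomials in $k\in\R^2$ of degree at most $s$. Its elements have angular frequencies at most $s$. Let $A_1,A_2$ be multiplication by $i$ times the two coordinates of $k$, and let $A_3=\partial_\theta$. These skew operators generate the action of $G$. For $x=(y,s)\in\R^2\times\R$, let $g_x=(y/K,s/K)\in G$.

\begin{theorem}\label{stable}
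Let $C\le K\le n$. With probability at least $1-CK^{-1/4}$, the following statements hold for all $g=(t,\theta)$ with $|t|\le1/20$ and all $z\in\cP_{1.7K}$.
\begin{enumerate}
\item[(a)] We have $\|u\|_\circ\le2$ and $\|A_ju\|\le K^C$, and $gF$ is within $e^{-cK}$ of $\cP_{1.7K}$ in $L^2(\Delta)$.
\item[(b)] $\|g_xu-u\|\ge cK$ whenever $|x|=1$.
\item[(c)] $\|T(z_\Delta,gu,gu)\|^2\ge cK\|z_\Delta\|^2$.
\item[(d)] $cK\|z_\Omega\|^2\le\|J_{gu}z_\Omega\|^2+K^{-3}\sum_j\ip{z_\Omega}{A_jgu}^2\le CK\|z_\Omega\|^2$.
\item[(e)] If $v$ is supported in $\Omega$, $\|v\|_\circ\le2$ and $\|v-gu\|\le\sqrt K$, then
$$\|T(gF_\Delta,v,v)-T(F_\Delta,u,u)\|\le C\sqrt K\,\|v-gu\|.$$
\end{enumerate}
\end{theorem}

Part (d) is the main point. Orthogonally to the three directions of rigid motion, the derivative of the bispectrum on these polynomials has a condition number bounded independently of $K$ and $n$.

\subsection{Recovery of the lowest frequencies}
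Let $\Xi$ be the Fourier transform of white noise on $D$. We may realize $f$ as the projection of this white noise onto $V_n$. As $n\to\infty$, we then have $F\to\Xi$ in $L^2$ on bounded sets and $B_F\to B_\Xi$ at every point, both in probability.

\begin{lemma}\label{init}
There is a random rotation $\Xi^*$ of $\Xi$ that is almost surely a measurable function of $B_\Xi$.
\end{lemma}

\section{Algorithm and error bound}

\subsection{One cycle}
Let $\Pi$ be the nearest-point projection in $L^2$ onto the convex set $\{\|v\|_\circ\le2\}$. It is $1$-Lipschitz, and it acts by multiplying each circle by a scalar. A cycle at scale $K$ takes $w\in\cP_{1.7K}$ to $w''\in\cP_{1.7K}$ in two steps.

\begin{enumerate}
\item[1.] \emph{Refinement.} Put $v=\Pi w_\Omega$. Let $w'$ minimize over $z\in\cP_{1.7K}$
$$
\|J_vz_\Omega-2B_v-\widehat B\|^2+K^{-3}\sum_j\ip{z_\Omega}{A_jv}^2 .
$$
\item[2.] \emph{Extension.} Put $v'=\Pi w'_\Omega$. Let $w''$ minimize $\|T(z_\Delta,v',v')-\widehat B\|^2$ over $z\in\cP_{1.7K}$.
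\end{enumerate}
The norms are taken on $\Delta\times\Delta$, and we treat the integrals as exact. Since $J_vz-2B_v=B_v+J_v(z-v)$, the first step is a Gauss--Newton step.

\begin{proposition}\label{cycle}
There are absolute constants $\varepsilon_0>0$ and $C_1$ with the following property. Let $C\le K\le n\le\sigma$ and $\eta\le c$. Fix $f$ such that $\|f\|\le n$ and the conclusions of Theorem \ref{stable} hold. With probability at least $1-K^Ce^{-K^2}$, the following is true for all $w$, $g$ and $\varepsilon\le\varepsilon_0$. If
$$\|(w-gF)_\Omega\|\le\varepsilon\sqrt K,\qquad g=(t,\theta),\quad|t|\le1/20-1/K,$$
then there is $g'=(t',\theta')$ with $|t'|\le|t|+1/K$ and
$$
\|(w''-g'F)_\Delta\|\le C_1(\varepsilon^2+\eta+e^{-cK})\sqrt K .
$$
\end{proposition}

\begin{proof}
Let $L_vz$ denote either $J_vz_\Omega$ or $T(z_\Delta,v,v)$, and let $\|z\|$ be the norm on $\Omega$ or $\Delta$ accordingly. By \eqref{crude},
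\begin{equation}\label{lip}
\|L_v-L_{\tilde v}\|\lesssim\|v-\tilde v\|\qquad\text{if }\|v\|_\circ,\|\tilde v\|_\circ\le2 .
\end{equation}

\emph{The noise.} We claim that, with the stated probability,
\begin{equation}\label{unif}
|\ip N{L_vz}|\lesssim\eta K\big(\|L_vz\|+\sqrt K\|z\|\big)
\end{equation}
for all $z\in\cP_{1.7K}$ and all $v=\Pi w_\Omega$ such that $w\in\cP_{1.7K}$ and $w_\Omega$ is within $\sqrt K$ of $\{gu:|t|\le1/20\}$. By (a), this last set has a $1$-net of size $K^C$. For each point $\tilde u$ of the net, apply Lemma \ref{noise} twice. The first application is to the unit ball of the range of $L_{\tilde u}$. The second is to
$$(w,z)\mapsto(L_{\Pi w_\Omega}-L_{\tilde u})z,\qquad\|w_\Omega-\tilde u\|\le2\sqrt K,\quad\|z\|\le1 .$$
After rescaling $w$, this map has bound and Lipschitz constant $O(\sqrt K)$, by \eqref{lip}. Adding the two estimates and using \eqref{lip} again gives \eqref{unif}.

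\emph{The choice of $g'$.} We have $\|v-gu\|\le\varepsilon\sqrt K$. Let $g'=gg_x$ minimize $\|v-g'u\|$ over $|x|\le1$. By (b), the minimum is attained in the interior. Hence $\ip{v-g'u}{A_jg'u}=0$, and so $\ip{g'u}{A_jv}=0$ for $j=1,2,3$.

\emph{Refinement.} The first problem has the design operator
$$\mathcal Lz=\big(J_vz_\Omega,\ (K^{-3/2}\ip{z_\Omega}{A_jv})_j\big).$$
By (d), \eqref{lip} and $\|A_jz_\Omega\|\le2K\|z_\Omega\|$, we have $\|\mathcal Lz\|\ge c\sqrt K\|z_\Omega\|$ if $\varepsilon_0$ is small and $K$ is large. Expanding $B_u=B_{g'u}$ about $v$ and using \eqref{crude} gives
$$
\|J_vg'u-2B_v-B_u\|\lesssim\|g'u-v\|^2\le\varepsilon^2K .
$$
Let $z^*\in\cP_{1.7K}$ approximate $g'F$ as in (a). Without noise, the residual at $z^*$ has norm $O(\varepsilon^2K+Ke^{-cK})$. The normal equations and \eqref{unif} therefore give
$$
\|\mathcal L(w'-z^*)\|^2\lesssim(\varepsilon^2+\eta+e^{-cK})K\,\|\mathcal L(w'-z^*)\| .
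$$
It follows that $\|w'_\Omega-g'u\|\le\varepsilon'\sqrt K$ with $\varepsilon'=C(\varepsilon^2+\eta+e^{-cK})$. The same bound holds for $v'$.

\emph{Extension.} Since $\varepsilon'$ is small, (c) and \eqref{lip} give $\|T(z_\Delta,v',v')\|\ge c\sqrt K\|z_\Delta\|$. By (e), the residual at $z^*$ without noise is $O(\varepsilon'K)$. The normal equations and \eqref{unif} give $\|(w''-z^*)_\Delta\|\lesssim\varepsilon'\sqrt K$, as required.
\end{proof}

\subsection{Recovery from the measurement}
\begin{proof}[Proof of Theorem \ref{upper}]
Decrease $\varepsilon_0$ so that $C_1\varepsilon_0\le1/4$. Fix a large $K_0$ depending on $\delta$, and let $K_{j+1}=\min(3K_j/2,n)$. We run one cycle at each scale $K_j<n$, and then $\lceil\log_2n\rceil$ cycles at scale $n$. The failure probabilities are summable over the distinct scales. Hence, for large $K_0$ and $n$, with probability at least $1-\delta/2$ we have $\|f\|\le n$ and the conclusion of Proposition \ref{cycle} at every scale.

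To initialize, project $\Xi^*$ onto $\cP_{1.7K_0}$ in $L^2(\Omega)$, with $K=K_0$. The approximation in Theorem \ref{stable}(a) holds for $\Xi$ by the same proof, so the projection error is at most $e^{-cK_0}$ with high probability. By Lemma \ref{init}, the projection is a measurable function of the values of $B_\Xi$ on a countable dense set. It is therefore a limit in probability of compactly supported continuous functions of finitely many such values. Choose one accurate enough, and tabulate it on a fine grid. The table depends only on $\delta$.

Feed the table with the real parts of the corresponding values of $\widehat B$. By Lemma \ref{noise}, these converge in probability to the values of $B_\Xi$ as $n\to\infty$ and $\eta\to0$. So if $C_\delta$ is large, then with probability at least $1-\delta/2$ the output is within $\varepsilon_0\sqrt{K_0}$ of a rotation of $F$ on $\Omega$.

We may assume that $C_1(\eta+e^{-cK_0})\le\varepsilon_0/2$. The disc $\Delta$ of each scale contains the annulus $\Omega$ of the next, and the total translation is at most $3/K_0+O(n^{-1}\log n)\le1/20$. By induction, Proposition \ref{cycle} applies to every cycle with $\varepsilon\le\varepsilon_0$.

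At scale $n$, put $a=2C_1\varepsilon\le1/2$ and $b=4C_1^2(\eta+e^{-cn})\le1/2$. Each cycle replaces $a$ by at most $\max(a^2,b)$. After the last cycle $a\le\max(2^{-n},b)$, so $\varepsilon\lesssim\eta+e^{-cn}$. The output satisfies $\err\le\varepsilon^2/n$, which proves the theorem.
\end{proof}

\section{Lower bound}

\subsection{Independent cells}
It suffices to prove Theorem \ref{lower} for random admissible positions. Cut the square into $\lceil\sqrt p\rceil^2$ cells of side $s\ge\gamma^{-1/2}/2\ge6$. In each of $p$ fixed cells, place one copy at the center plus $s/8$ times an independent random vector with a fixed smooth density supported in $D$. These positions are admissible.

The data are now $p$ independent samples from the law $P_f$ of $gf+\sigma W$, where $g$ has density $O(\gamma)$ on $G$. Let $M_j(f):=\E_g(gf)^{\otimes j}$.

\begin{lemma}\label{kl}
If $\|f\|,\|f'\|\le\sigma$, then
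$$
\KL(P_f\|P_{f'})\lesssim\sum_{j\ge1}\frac{3^j}{j!\,\sigma^{2j}}\|M_j(f)-M_j(f')\|^2 .
$$
\end{lemma}

\begin{proof}
The density of $P_f$ with respect to pure noise is
$$\ell_f=\E_g\exp\big(\ip{gf}W/\sigma-\|f\|^2/2\sigma^2\big).$$
Jensen's inequality gives $\|1/\ell_{f'}\|_2\lesssim1$. Hence $\KL\le\E[(\ell_f-\ell_{f'})^2/\ell_{f'}]\lesssim\|\ell_f-\ell_{f'}\|_4^2$. The $j$-th chaos component of $\ell_f-\ell_{f'}$ has squared norm $\|M_j(f)-M_j(f')\|^2/(j!\sigma^{2j})$, and hypercontractivity finishes the proof.
\end{proof}

The first two terms can be much larger than the third. However, they concern few degrees of freedom.

\begin{lemma}\label{entropy}
For fixed $A$, the ball $\{f\in V_n:\|f\|\le n\}$ has a Borel partition into $e^{o(n^2)}$ pieces, on each of which $M_1$ and $M_2$ vary by at most $n^{-A}$.
\end{lemma}

\begin{proof}
The moment $M_1$ is a $1$-Lipschitz function of the $O(n)$ radial coefficients, so we consider $M_2(f)(y,y')$. Put $z=y-y'$, and take the Fourier transform in the midpoint. The result is the characteristic function of the translation, evaluated at $\omega$, times
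$$
\Lambda(z,\omega)=\fint\!\int f(R_\theta(y+z/2))f(R_\theta(y-z/2))e^{-i\omega\cdot y}\,dy\,d\theta .
$$
We have $|\Lambda|\le n^2$, and $\Lambda=0$ for $|z|>2$. The characteristic function decays faster than any power, so we may discard $|\omega|>n^{1/10}$. By rotation invariance it suffices to take $z=(2\cos\beta,0)$ with $0\le\beta\le\pi/2$. The domain of $y$ is then a lens, parametrized by
$$
y=\big(b(\cos a\beta-\cos\beta),\ \sin a\beta\big),\qquad a,b\in[-1,1].
$$

The eigenfunction $J_\nu(\lambda r)e^{i\nu\theta}$ is an average of plane waves of frequency $\lambda\le n$. Its norm on $D$ is at least $n^{-C}$, because $J_\nu(\nu)\gtrsim(1+\nu)^{-1/3}$, $0\le\nu<\lambda$ and $|J_\nu'|\le1$. Thus $f|_D$ extends to an entire function that is $e^{O(n)}$ on bounded subsets of $\mathbb C^2$.

Replace $e^{-i\omega\cdot y}$ by its Taylor polynomial of degree $Cn^{1/10}$. The resulting integral is entire in $\beta$, and it is $e^{O(n)}$ for $|\beta|\le10$. Replace it by its Taylor polynomial of degree $Cn$ in $\beta$. Both errors are smaller than any power of $n$. So $\Lambda$ is uniformly close to a ball of radius $2n^2$ in a fixed space of dimension $O(n^{6/5})$. This ball has an $n^{-A-1}$-net of size $e^{o(n^2)}$ in the supremum norm.
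\end{proof}

\subsection{Information in the measurement}
\begin{proof}[Proof of Theorem \ref{lower}]
Put $\tau^2=\frac12\min\{1,\sigma^6/(\gamma pn)\}$. Write $f=f_0+h$, where $f_0$ and $h$ are independent Gaussian elements of $V_n$ with covariances $(1-\tau^2)I$ and $\tau^2I$. We first show that
\begin{equation}\label{info}
I(f;M\mid f_0)\lesssim n^2 .
\end{equation}
Let $Q$ be the piece of Lemma \ref{entropy} that contains $f$, with one more label for $\|f\|>n$. Let $f'$ be a conditionally independent copy of $f$ given $(f_0,Q)$. The chain rule and convexity give
$$
I(f;M\mid f_0)\le o(n^2)+p\,\E\KL(P_f\|P_{f'}).
$$
We always have $\KL\le(\|f\|+\|f'\|)^2/2\sigma^2$. The event that one of $f,f',f_0$ has norm above $n$ has probability $e^{-cn^2}$, so its contribution is negligible. Off this event, the terms $j=1,2$ of Lemma \ref{kl} contribute $O(1)$ to $p\KL$.

For $j\ge3$, compare both $f$ and $f'$ with $f_0$; the pairs $(f,f_0)$ and $(f',f_0)$ have the same law. Let $[a]$ be the $L^3(G)$ norm of $g\mapsto\ip a{ga}$. The difference $M_j(f)-M_j(f_0)$ is a sum of $j$ tensors $\E_g(ga_1\otimes\cdots\otimes ga_j)$, in which one $a_i$ is $h$ and the others are $f$ or $f_0$. The squared norm of each is
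$$
\E_{g,g'}\prod_i\ip{a_i}{g^{-1}g'a_i}\lesssim\gamma\,\sigma^{2j-6}\,[h]\,([f]+[f_0])^2 .
$$
The function $\ip f{gf}$ vanishes for $|t|>2$ and has variance at most $2d$. Its mean is bounded by $d$. Let $\Gamma(k,l)=\E F(k)\overline{F(l)}$. By Plancherel's theorem and \eqref{cov} below, the squared $L^2(G)$ norm of the mean is at most
$$
C\int\!\fint|\Gamma(k,R_\theta k)|^2d\theta\,dk\lesssim\int\frac{\Gamma(k,k)}{1+|k|}\,dk\lesssim n+\frac dn .
$$
Hence $\E[f]^3\lesssim dn+d^{3/2}\lesssim n^3$. By scaling and H\"older's inequality, the terms $j\ge3$ contribute $O(p\gamma\tau^2n^3/\sigma^6)=O(n^2)$. This proves \eqref{info}.

Let $\varepsilon>0$ be small, and let $\mathcal E$ be the event that $\err(\widehat F)\le\varepsilon^2\tau^2$ and $n/4\le\|f\|\le n$. Fix a value of $\widehat F$, and suppose that some image $f_1$ satisfies these conditions. Every other such image obeys $\|F-gF_1\|\le3\varepsilon\tau n$ on $|k|\le3n/2$, for some $g=(t,\theta)$. The inner product of $F$ and $gF_1$ on this disc is then at least $cn^2$. For $|t|\ge3$ it is also $O(n^{5/2}|t|^{-3/2})$, by the decay of the Fourier transform of the disc. So $|t|\lesssim n$.

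All these images therefore lie in $\varepsilon^{-3}n^{O(A)}$ balls of radius $4\varepsilon\tau n$ in the norm of the disc. By \eqref{band}, each ball has probability at most $(C\varepsilon)^d$ given $f_0$. If $f$ and $M$ were conditionally independent given $f_0$, the event $\mathcal E$ would thus have probability at most $(C\varepsilon)^d$ for large $n$. The data processing inequality and \eqref{info} give
$$
\mathbb P(\mathcal E)\le\frac{Cn^2+\log2}{d\log(1/C\varepsilon)}\le\frac\delta2
$$
once $\varepsilon$ is small in terms of $\delta$. Since $n/4\le\|f\|\le n$ with probability tending to one, the theorem follows with $c_\delta=\varepsilon^2/2$.
\end{proof}

\section{Discussion}
In the range covered by both theorems, the third-order autocorrelation loses at most a constant factor in error against any use of the full measurement, including maximum likelihood. Its inversion needs no search in a growing dimension.

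The constant $C_\delta$ and the table come from an existence argument, and an explicit initialization would be useful. Our theorems also leave open the window $\sigma^6/n\ll\gamma p\ll\sigma^6$, where the lower bound permits accurate recovery but our algorithm has no guarantee. We have not treated coarse pixels, decaying power spectra, or tomographic projection.

\appendix
\section{Technical lemmas}\label{app}

\subsection*{Proof of Lemma \ref{noise}}
Each copy has diameter $2$, and distinct copies are at distance at least $2$. Hence $\E\widehat B=B_F$. For a test function $\varphi$,
$$
\ip{\widehat B}\varphi=\frac1p\int\kappa(y_1-y_3,y_2-y_3)M(dy_1)M(dy_2)M(dy_3),
$$
where $\kappa$ has support in a fixed bounded set and $\|\kappa\|\lesssim\|\varphi\|$. A point value of $\widehat B$ has the same form with $\|\kappa\|\lesssim1$.

Split the integral into $O(m^2)$ terms $Z_i$, according to the unit square that contains $y_3$. Each term depends only on nearby noise and angles, so the terms fall into $O(1)$ families of independent variables. Near each square the signal has $L^2$ norm $O(\sigma)$. The Cauchy--Schwarz inequality and hypercontractivity give $\|Z_i\|_s\lesssim s^{3/2}\sigma^3\|\kappa\|/p$ for all $s\ge2$.

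A sum of $j$ independent centered variables, each with $L^s$ norm at most $s^{3/2}$ for all $s\ge2$, has $L^s$ norm $O(\sqrt{js}+s^{3/2})$; see \cite[Theorem 3.1]{weibull}. Since $\eta=\sigma^3m/p$,
$$
\|\ip N\varphi\|_s\lesssim\eta\,(\sqrt s+s^{3/2}/m)\,\|\varphi\| .
$$
The same estimate with $s=2$ gives the pointwise claim. For the second claim, note that $m^2=p/\gamma\ge\sigma^6\ge K^4$. Chain along $2^{-j}$-nets, which have size $e^{O(jK^2)}$, and use $s=CjK^2$ at level $j\ge1$. Outside an event of probability $e^{-K^2}$, the increments sum to at most $C\eta KL\sum_j2^{-j}j^{3/2}$. \qed

\subsection*{Two tools}
Let $H$ be the Fourier transform of a function $h$ supported in $D^j$, $j\le4$. If a positive measure $\lambda$ gives mass at most $w$ to every unit cube, then
\begin{equation}\label{local}
\int|H|^2d\lambda\lesssim w\|h\|^2 .
\end{equation}
Indeed, $H=H*\varphi$ for a fixed Schwartz function $\varphi$, so $|H|^2\lesssim|H|^2*|\varphi|$.

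The covariance $\Gamma(k,l)=\sum_j\hat\psi_j(k)\overline{\hat\psi_j(l)}$ is invariant under joint rotations. Bessel's inequality and \eqref{local} give
\begin{equation}\label{cov}
|\Gamma|\le\pi,\qquad\int|\Gamma(k,l)|^2dl\lesssim1,\qquad\fint|\Gamma(k,l_0+R_\theta l)|^2d\theta\lesssim\frac{\Gamma(k,k)}{1+|l|}.
\end{equation}

Next, let $Y=\sum Y_{i_1\cdots i_j}\wick{\alpha_{i_1}\cdots\alpha_{i_j}}$ be a Wick polynomial of degree $j\le4$ whose coefficients are Hilbert--Schmidt operators. A \emph{flattening} is the operator obtained by joining some of the indices $i_1,\ldots,i_j$ to the row variable and the others to the column variable. Let $a$ be the largest operator norm of a flattening, and let $b$ be their common Hilbert--Schmidt norm. For every even $s\ge2$,
\begin{equation}\label{nck}
(\E\|Y\|^s)^{1/s}\le C_s\,a^{1-2/s}b^{2/s}.
\end{equation}
This follows from decoupling and the iterated noncommutative Khintchine inequality, which bounds the left side by $C_s$ times the largest Schatten $s$-norm of a flattening \cite{haagerup,chaos}.

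We call an event \emph{overwhelmingly likely} if its failure probability decays faster than every power of $K$, uniformly in $n\ge K$. If $a\lesssim\sqrt K$ and $b\le K^C$, then \eqref{nck} shows that $\|Y\|\le K^{2/3}$ is overwhelmingly likely. The condition on $b$ always holds below, since $|\Gamma|\le\pi$.

\subsection*{Proof of Theorem \ref{stable}}
Steps 1--5 treat $g=1$ and the larger space $\cP_{1.8K}$. Step 6 passes to general $g$.

\emph{Step 1: elementary bounds.} Every derivative of $F$ has variance at most $\pi$. By the Sobolev inequality, it is overwhelmingly likely that
\begin{equation}\label{sup}
\sup_{|k|\le3K}(|F|+|\nabla F|)\le K^2 .
\end{equation}
The quantity $(\fint|F(r,\theta)|^2d\theta)^{1/2}$ has mean at most $\sqrt\pi<2$. By \eqref{local}, it is $Cr^{-1/2}$-Lipschitz in $\alpha$. Gaussian concentration, \eqref{sup} and a net in $r$ show that
\begin{equation}\label{rings}
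\|F_{\{\sqrt K\le|k|\le3K/2\}}\|_\circ\le2,\qquad\|F_{\{|k|\le\sqrt K\}}\|\lesssim\sqrt K
\end{equation}
are overwhelmingly likely, and that $\E\|u\|_\circ^2\lesssim1$.

For $k\in\Delta$ and $y\in D$, the Chebyshev series of $e^{-ik\cdot y}$ in the variable $k\cdot y$, cut off at degree $1.6K$, has error $O(e^{-cK})$. So it is overwhelmingly likely that $F$ is within $e^{-cK}$ of $\cP_{1.6K}$ in $L^2(\Delta)$.

\emph{Step 2: one circle at a time.} Put $\chi(g):=\E\ip u{gu}$. We show that the following are overwhelmingly likely, simultaneously for all $r_0>0$ and $h$:
\begin{equation}\label{diag}
\|T(h,u,u)\|^2\ge\int_G\chi^2\ip h{gh}\,dg-C(Kr_0^{-1/2}+K^{2/3})\|h\|^2
\end{equation}
if $h$ is supported in $\{r_0\le|k|\le3K/2\}$, and
\begin{equation}\label{diagup}
\|T(h,u,F_\Delta)\|^2\lesssim K\|h\|^2
\end{equation}
if $h$ is supported in $\Omega$.

Fix $k=(r,0)\in\Delta$ and $\Omega'\in\{\Omega,\Delta\}$, and let $\Lambda=\{q\in\Omega:k+q\in\Omega'\}$. Define $D_r:L^2(S^1)\to L^2(\Lambda)$ by
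$$
D_rh(q)=\fint h(\theta)F(R_\theta q)F(-R_\theta(k+q))\,d\theta .
$$
Then $\|T(h,u,F_{\Omega'})\|^2=2\pi\int\|D_rh(r,\cdot)\|^2r\,dr$. The kernel of $D_r$ has mean $e(q)=\Gamma(q,k+q)$, which does not depend on $\theta$. Let $X=D_r-\E D_r$. The kernel of $X^*X$ at $(\theta,\theta')$ is
$$
\int_\Lambda\wick{F(l_1)F(l_2)}\ \wick{F(l_3)F(l_4)}\,dq,
$$
where $l_1=R_\theta q$, $l_2=-R_\theta(k+q)$, $l_3=-R_{\theta'}q$ and $l_4=R_{\theta'}(k+q)$. Put $\omega_{ab}=\E F(l_a)F(l_b)$. By Wick's formula, this kernel is the sum of a quartic term, four quadratic terms with weights $\omega_{ab}$ for $a\le2<b$, and the two constant terms
$$
E_1=\int_\Lambda\omega_{13}\omega_{24}\,dq,\qquad E_2=\int_\Lambda\omega_{14}\omega_{23}\,dq .
$$
These weights depend on the angles only through $\theta-\theta'$, and \eqref{cov} gives
\begin{equation}\label{weight}
\int_\Lambda\fint|\omega_{ab}|^2d\theta'\,dq\lesssim K .
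\end{equation}
By Schur's test, $\|E_1\|,\|E_2\|\lesssim K$.

If $\Omega'=\Omega$, then $E_2$ is smaller. Fix $|q|$, and let the angle $\beta$ between $q$ and $k$ be uniform. Confining $|k+q|$ to a unit interval confines $\cos\beta$ to an interval of length $O(1/r)$, which has probability $O(r^{-1/2})$. So a uniform rotation of $k+q$ falls in a given unit square that meets $\Omega$ with probability $O(r^{-1/2}/K)$. By \eqref{local}, the bound \eqref{weight} improves to $Kr^{-1/2}$ for $\omega_{14}$ and $\omega_{23}$. Hence $\|E_2\|\lesssim Kr^{-1/2}$.

Consider the flattening of the quartic term that joins a set $S$ of the four points $l_a$ to $\theta$, and the other points to $\theta'$. Its bilinear form is
$$\int_\Lambda\fint\!\!\fint H(\theta,l_S)\,H'(\theta',l_{S^c})\,d\theta\,d\theta'\,dq,$$
where, for each angle, $H$ and $H'$ are Fourier transforms of functions supported in products of discs. By the Cauchy--Schwarz inequality and \eqref{local}, its norm is $O(\sqrt{w_Sw_{S^c}})$. Here $w_S$ is the largest measure of the set of remaining integration variables when the angle on the side of $S$ is fixed and the points of $S$ are confined to unit squares.

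We have $w_\emptyset\lesssim K^2$. Any one point confines $q$, so $w_S\lesssim1$ for $S\neq\emptyset$. The points $l_1$ and $l_3$ together confine $\theta-\theta'$ to an arc of length $O(1/K)$, so $w_S\lesssim1/K$ when $|S|=4$. Every flattening therefore has norm $O(\sqrt K)$.

The same holds for the quadratic terms. If one side receives no point, we put the weight on that side and use \eqref{weight}. Otherwise we use $|\omega_{ab}|\le\pi$. By \eqref{nck}, the bound $\|X^*X-E_1-E_2\|\lesssim K^{2/3}$ is overwhelmingly likely.

It remains to restore the mean. Let $\tilde e=e/\|e\|$, or $\tilde e=0$ if $e=0$. The range of $\E D_r$ is spanned by $e$, so
$$\|D_rh\|^2\ge\|Xh\|^2-|\ip{Xh}{\tilde e}|^2 .$$
For fixed $\theta$, the covariance of the kernel of $X$ at $q$ and $q'$ has absolute integral $O(1)$ in $q'$, by \eqref{cov}. Thus $\E\|X^*\tilde e\|^2\lesssim1$, and by hypercontractivity $\|X^*\tilde e\|^2\le K^{2/3}$ is overwhelmingly likely. For $\Omega'=\Omega$ we obtain
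$$D_r^*D_r\ge E_1-C(Kr^{-1/2}+K^{2/3}).$$
For $r\ge K/2$, averaging over the direction of $k$ and using \eqref{cov} gives $\|e\|^2\lesssim K$, and so $\|D_r\|^2\lesssim K$.

By \eqref{sup}, the kernels of $D_r^*D_r$ and $E_1$ are $K^C$-Lipschitz in $r$, so a net extends both bounds to all $r$. Finally, $E_1$ is the mean of $D_r^*D_r$ when its two factors $F$ are replaced by independent copies. By \eqref{planch}, its quadratic form integrates to $\int\chi^2\ip h{gh}\,dg$. This proves \eqref{diag} and \eqref{diagup}.

\emph{Step 3: the cross term.} For a function $b$ on $G$, let $S_b$ be the operator on $L^2(\Omega)$ with form $\int b(g)\ip h{gu}\ip u{gh'}\,dg$. With $b_u(g)=\ip u{gu}$, \eqref{planch} gives
\begin{equation}\label{hess}
\|J_uh\|^2=3\|T(h,u,u)\|^2+6\ip{S_{b_u}h}h .
\end{equation}
For $k,k'\in\Omega$, now put
$$
l_1=-R_{-\theta}k,\quad l_2=R_\theta k',\quad l_3=-k-R_\theta k',\quad l_4=k'+R_{-\theta}k,
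$$
and define $\omega_{ab}$ as before. The kernel of $S_b$ is
$$\fint\hat b(-l_3,\theta)F(l_1)F(l_2)\,d\theta,\qquad\hat b(l,\theta)=(2\pi)^{-2}\int b(t,\theta)e^{il\cdot t}dt .$$
For $b=b_u$, the first factor is $1_\Omega(l_3)F(l_3)F(l_4)$.

We use two estimates. As $\theta$ varies, every $l_a$ moves on a circle of radius at least $K/2$. By \eqref{cov}, the covariance of $\wick{F(l_a)F(l_{a'})}$ at two angles has absolute average $O(1/K)$ in either angle. So for a deterministic weight $\omega(k,k',\theta)$,
\begin{equation}\label{hs}
\E\Big\|\fint\omega\,\wick{F(l_a)F(l_{a'})}\,d\theta\Big\|_{HS}^2\lesssim\frac1K\iint\!\fint|\omega|^2d\theta\,dk\,dk' .
\end{equation}
For two weights, the Cauchy--Schwarz inequality bounds the operator norm by
\begin{equation}\label{schur}
\Big\|\fint\omega\omega'd\theta\Big\|^2\le\sup_k\int\!\fint|\omega|^2d\theta\,dk'\cdot\sup_{k'}\int\!\fint|\omega'|^2d\theta\,dk .
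\end{equation}

The Wick expansion of $S_{b_u}-S_\chi$ contains all terms in which $l_3$ is not paired with $l_4$. By \eqref{cov}, $\int|\omega_{1a}|^2dk'\lesssim1$ for $a\ne1$ and $\int|\omega_{2a}|^2dk\lesssim1$ for $a\ne2$. So the five quadratic terms have mean squared norm $O(K)$ by \eqref{hs}. The two constant terms have norm $O(1)$ by \eqref{schur}.

For the quartic term, define $w_S$ as in Step 2, with $k$ fixed and $(k',\theta)$ free. We always have $w_S\lesssim K^2$. If $|S|\ge2$, a point other than $l_1$ confines $k'$, so $w_S\lesssim1$. If $|S|\ge3$, then $S$ contains $l_1$, or it contains both $l_3\in\Omega$ and $l_4=-R_{-\theta}l_3$. In both cases $\theta$ is confined as well, so $w_S\lesssim1/K$. The side of $k'$ is symmetric, so all flattenings have norm $O(\sqrt K)$. We conclude that
\begin{equation}\label{cross}
\|S_{b_u}-S_\chi\|\lesssim K^{2/3}
\end{equation}
with probability $1-O(K^{-1/3})$.

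For deterministic $b$, \eqref{hs} and \eqref{schur} give $\E\|S_b\|\lesssim\sqrt K\|b\|_2$. Since $\int|\ip h{gu}|^2dg\le\|u\|_\circ^2\|h\|^2$, the gradient of $\|S_b\|$ in $\alpha$ has norm $O(\|b\|_2\|u\|_\circ)$. By the Gaussian Poincar\'e inequality, the variance of $\|S_b\|$ is $O(\|b\|_2^2)$. So if $\|b\|_2^2\lesssim K$, then
\begin{equation}\label{tail}
\|S_b\|\lesssim\sqrt K\|b\|_2+K^{2/3}
\end{equation}
with probability $1-O(K^{-1/3})$.

\emph{Step 4: the limit of $\chi$.} Let $U=\{(\xi,\ell)\in\R^2\times\R:\frac12<|\xi|<1,\ |\ell|<|\xi|\}$, and put
$$
\rho(\xi,\ell)=2|\xi|^{-2}\sqrt{|\xi|^2-\ell^2}\;1_U,\qquad\chi_\infty(x)=\int e^{ix\cdot\mu}\rho(\mu)\,d\mu .
$$
For $x=(y,s)$, let $\chi_K(x)=K^{-2}\chi(g_x)1_{|s|\le\pi K}$. We claim that $\chi_K\to\chi_\infty$, pointwise and in $L^2(\R^3)$, along every sequence with $n\ge K\to\infty$.

We have $\chi(t,\theta)=\int_\Omega\Gamma(k,R_{-\theta}k)e^{ik\cdot t}dk$. The covariance of $\Xi$ is $\Gamma_\infty(k,l)=\hat1_D(k-l)$, and $\Gamma_\infty-\Gamma$ is a positive semidefinite kernel. In particular,
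$$|(\Gamma_\infty-\Gamma)(k,R_\theta k)|\le\pi-\Gamma(k,k).$$
To bound the right side we use the device of Li and Yau \cite{liyau}. Let $\lambda_j^2$ be the eigenvalues, and let $\Gamma_K(k)=\sum_{\lambda_j\le K}|\hat\psi_j(k)|^2\le\Gamma(k,k)\le\pi$. By Plancherel's theorem and Weyl's law,
$$
\int(K^2-|k|^2)\Gamma_K\,dk=4\pi^2\sum_{\lambda_j\le K}(K^2-\lambda_j^2)=\Big(\frac{\pi^2}2+o(1)\Big)K^4 .
$$
Also $\pi\int(K^2-|k|^2)_+dk=\pi^2K^4/2$. Subtracting gives $\int(K^2-|k|^2)_+(\pi-\Gamma_K)\,dk=o(K^4)$, and hence $\int_\Omega(\pi-\Gamma(k,k))\,dk=o(K^2)$. We may therefore replace $\Gamma$ by $\Gamma_\infty$, and the pointwise limit is
$$\int_{1/2<|\xi|<1}e^{i\xi\cdot y}\,\hat1_D(s\xi)\,d\xi=\chi_\infty(x).$$

Next, $\|\chi\|_2^2=\int_\Omega\fint|\Gamma(k,R_\theta k)|^2d\theta\,dk\lesssim K$. Replacing $\Gamma$ by $\Gamma_\infty$ increases this integral, because it increases the nonnegative Fourier coefficients in $\theta$. Since $|\hat1_D(k)|\lesssim(1+|k|)^{-3/2}$, dominated convergence gives $\limsup\|\chi_K\|_2\le\|\chi_\infty\|_2$. Together with pointwise convergence, this proves the claim.

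\emph{Step 5: compactness.} Fix a dense sequence $x_i$ in $\R^3$. By \eqref{cov}, $b_u(g)$ has variance $O(K^2)$. So with probability $1-O(K^{-1/4})$ all of the following hold:
\begin{itemize}
\item the bounds of Step 1, and \eqref{diag}, \eqref{diagup} and \eqref{cross};
\item $|b_u(g_{x_i})-\chi(g_{x_i})|\le K^{3/2}$ for $i\le\log K$;
\item \eqref{tail} for the restriction of $\chi$ to the complement of $\{g_x:|x|\le R\}$, for every integer $1\le R\le\log K$.
\end{itemize}
We show that this event implies the remaining conclusions for large $K$.

Take any sequence of images in this event, with $n\ge K\to\infty$. Take also unit vectors $h$ supported in $\Delta$, with angular frequencies at most $1.8K$. The operators $A_j/K$ are bounded on such functions, and $u/K$ is within $o(1)$ of a bounded one. Moreover, $g_x^{-1}g_{x'}=g_{x'-x+o(1)}$. By the Arzel\`a--Ascoli theorem and Bochner's theorem, along a subsequence and locally uniformly in $x$,
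$$
\begin{pmatrix}\ip h{g_xh}&\ip h{g_xu}/K\\ \ip u{g_xh}/K&\ip u{g_xu}/K^2\end{pmatrix}\longrightarrow\int e^{ix\cdot\mu}\begin{pmatrix}\zeta(d\mu)&a\rho\,d\mu\\ \bar a\rho\,d\mu&\rho\,d\mu\end{pmatrix}.
$$
The matrix measure is positive semidefinite, so $\zeta\ge|a|^2\rho$. The marginals of the probability measure $\zeta$ show that it is supported in $Z=\{|\xi|\le1.5,\ |\ell|\le1.8\}$. The lower right entry gives (b), since $\int(1-\cos x\cdot\mu)\rho\,d\mu>0$ for $|x|=1$.

By Step 4,
\begin{equation}\label{lim1}
\frac1K\int_G\chi^2\ip h{gh}\,dg\longrightarrow\int\rho*\rho\ d\zeta .
\end{equation}
Every $(\xi,\ell)\in Z$ is a sum of two points of $U$: take $|\xi_1|=|\xi_2|=0.95$ and $\ell_1=\ell_2=\ell/2$. Hence the continuous function $\rho*\rho$ is at least $c$ on $Z$. As the sequence was arbitrary, the left side of \eqref{lim1} is at least $c/2$ for all large $K$ and all such $h$. Choosing $r_0$ in \eqref{diag} to be a large absolute constant gives (c), but with the norm of $z$ taken only over $r_0\le|k|\le3K/2$.

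To fill the hole we use a weighted Remez inequality \cite{remez}. For a trigonometric polynomial $q$ of degree $j$, removing a set of measure $O(1/j)$ decreases $\int|q(\beta)|^2|\sin\beta|\,d\beta$ by at most a constant factor. Apply this on every diameter of $\Delta$, with $r=\frac32K\cos\beta$. The polar weight $|r|$ is smaller inside the hole than outside, so (c) follows.

Suppose that the lower bound in (d) fails. Then there is a sequence as above, with $h$ supported in $\Omega$, such that $\|J_uh\|^2/K\to0$ and $\ip h{A_ju}/K^2\to0$. The function $\ip h{g_xu}/K$ has bounded second derivatives along the coordinate axes, so the second condition gives
\begin{equation}\label{gauge}
\int\mu\,a(\mu)\rho(\mu)\,d\mu=0 .
\end{equation}
Let $\varpi$ be the measure $\rho(\mu_1)\rho(\mu_2)\rho(\mu_3)\,d\mu_1d\mu_2$ on $\{\mu_1+\mu_2+\mu_3=0\}$. In the integral $\ip{S_\chi h}h/K$, we can pass to the limit on $|x|\le R$. By \eqref{tail} and Step 4, the rest is at most $C\|\chi_\infty1_{|x|>R}\|_2+o(1)$. Since $a\rho\in L^1\cap L^2$, letting $R\to\infty$ gives
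$$\frac1K\ip{S_\chi h}h\longrightarrow\int a(\mu_1)\overline{a(\mu_2)}\,d\varpi .$$
Combine this with \eqref{hess}, \eqref{cross}, \eqref{lim1} and \eqref{diag} for $r_0=K/2$. We obtain
$$
0\ge3\int\rho*\rho\ d(\zeta-|a|^2\rho)+\int|a(\mu_1)+a(\mu_2)+a(\mu_3)|^2d\varpi .
$$
Both terms are nonnegative, so both vanish. Thus $\zeta=|a|^2\rho$, and
$$a(\mu_1)+a(\mu_2)+a(-\mu_1-\mu_2)=0$$
for almost every pair with all three points in $U$. Every point of $U$ occurs in such a triple. Differentiating once in $\mu_1$ and once in $\mu_2$, in the sense of distributions, shows that $a$ is affine on the connected set $U$. The equation then forces $a$ to be linear, and \eqref{gauge} gives $\int|a|^2\rho=0$. This contradicts $\zeta(\R^3)=1$, and proves the lower bound in (d).

The upper bound in (d) follows from \eqref{diagup} and $\|A_jz_\Omega\|\le2K\|z_\Omega\|$. For (e), put $h=g^{-1}v-u$. The difference to be estimated is
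$$T(F_\Delta,h,u)+T(F_\Delta,u,h)+T(F_\Delta,h,h).$$
The first two terms are covered by \eqref{diagup}. In the third, split $F_\Delta$ at $|k|=\sqrt K$. By \eqref{crude} and \eqref{rings}, its norm is $O(\sqrt K\|h\|_\circ\|h\|+\|h\|^2)=O(\sqrt K\|h\|)$.

\emph{Step 6: general $g$.} If $|t|\le1/20$, then on $\Delta$ the function $e^{\pm ik\cdot t}$ is uniformly within $O(e^{-cK})$ of $\cP_{0.1K}$. With Step 1 this gives (a). It also shows that for $z\in\cP_{1.7K}$, the function $g^{-1}z$ is an element of $\cP_{1.8K}$ times $1+O(e^{-cK})$. The forms in (c) and (d) have norm at most $K^C$, so this error is negligible. Finally, conjugation by $g$ acts on the span of the $A_j$ with bounded norm and bounded inverse. Hence (c) and (d) hold for $gu$. \qed

\subsection*{Proof of Lemma \ref{init}}
Call a random variable \emph{known} if it is measurable with respect to the completed $\sigma$-algebra of $B_\Xi$. Limits in probability and weak $L^2$ limits of known variables are known. Write $\Xi(r,\theta)=\sum_\nu\Xi_\nu(r)e^{i\nu\theta}$, so that $\Xi_{-\nu}=(-1)^\nu\overline{\Xi_\nu}$. Put $\beta=\hat1_D$, and recall that $\E\Xi(k)\overline{\Xi(l)}=\beta(k-l)=O((1+|k-l|)^{-3/2})$.

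\emph{First and second moments.} For $k,q\in\R^2$, let
$$
X_{k,q}(\theta)=\Xi(R_\theta(q-k/2))\,\overline{\Xi(R_\theta(q+k/2))}-\beta(k).
$$
Then $B_\Xi(k,q-k/2)=\beta(k)\Xi_0(|k|)+Z(k,q)$, where $Z(k,q)=\fint\Xi(R_\theta k)X_{k,q}(\theta)\,d\theta$.

Fix $k,k'$ and $\tau\in\R$. Put $q=(L,0)$ and $q'=(L+\tau,0)$, and let $L\to\infty$. Apply Wick's formula to the product of $Z(k,q)\overline{Z(k',q')}$ with a monomial in the values of $\Xi$ at fixed points. A pairing that joins a large frequency to a bounded one does so at least twice, and contributes $O(L^{-3})$.

The other pairings contain the factor $\E X_{k,q}(\theta)\overline{X_{k',q'}(\theta')}$, which is a sum of two products of values of $\beta$. Substitute $\theta'=\theta+s/L$ in the first product, and $\theta'=\theta+\pi+s/L$ in the second. Each is then $O((1+|s|)^{-3})$ for $|s|\le\pi L$. In particular $\E|Z(k,q)|^2=O(1/L)$. Hence $\Xi_0$ is known, and so is $Z$.

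By hypercontractivity, $2\pi LZ(k,q)\overline{Z(k',q')}$ is bounded in $L^2$. The monomials span a dense subspace, so dominated convergence shows that its weak limit is
$$
\kappa_\tau\Big(\frac{k-k'}2\Big)Q(k,k')+\kappa_\tau\Big(\frac{k+k'}2\Big)Q(k,-k'),
$$
where
$$
Q(k,k')=\fint\Xi(R_\theta k)\overline{\Xi(R_\theta k')}\,d\theta,\qquad\kappa_\tau(y)=\int\beta((\tau,s)+y)\,\beta((\tau,s)-y)\,ds .
$$
The integral $\int\kappa_\tau(y)e^{i\omega\tau}d\tau$ is $4\pi^2$ times the Fourier transform, at $2y$, of the lens $(D+(\omega/2,0))\cap(D-(\omega/2,0))$. For $\omega=0$ and $\omega=1$ these are linearly independent entire functions of $y$. Hence $\tau\mapsto\kappa_\tau(y)$ and $\tau\mapsto\kappa_\tau(y')$ are linearly independent for a dense set of $(y,y')$. It follows that $Q$ is known on a dense set, and everywhere by continuity. So every product $\Xi_\nu(r)\overline{\Xi_\nu(r')}$ is known.

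\emph{Third moments.} Let $I=[L,3L/2]$. For $r\in I^3$, choose continuously a triangle $k_1+k_2+k_3=0$ with side lengths $r_i$ and directions $\theta_i$. On these triangles,
$$
B_\Xi=\sum_{\mu_1+\mu_2+\mu_3=0}\Phi_\mu,\qquad\Phi_\mu(r)=\prod_i\Xi_{\mu_i}(r_i)e^{i\mu_i\theta_i}.
$$
The terms in which some $\mu_i$ vanishes are known. Let $B'$ be the sum of the others. Fix a triple $\nu$ of nonzero integers with sum zero, and put $S_L=\ip{B'}{\Phi_\nu}$ in $L^2(I^3,dr)$. We claim that $S_L$ converges in $L^2$ to a positive constant.

The covariance of $\Xi_a$ on $L^2(I,dr)$ has trace $O(1)$ by \eqref{local}, and operator norm $O(1/L)$ by Plancherel's theorem. Its Hilbert--Schmidt norm is therefore $O(L^{-1/2})$. Moreover, $\E|\Xi_a(r)|^2=2\pi\int_0^1J_a(rs)^2s\,ds$. This is $O(e^{-c|a|})$ on $I$ when $|a|>3L$, and it is asymptotic to $2/r$ for fixed $a$.

In $\E|\ip{\Phi_\mu}{\Phi_\nu}|^2$, each of the six radial variables carries two Gaussian factors. A Wick pairing therefore splits these variables into cycles. A cycle of length one vanishes unless $\mu_i=\nu_i$, and then contributes $O(1)$. A cycle of length $j\ge2$ has absolute integral $O(L^{-j/2})$. Hence
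$$
\E|\ip{\Phi_\mu}{\Phi_\nu}|^2\lesssim L^{\#\{i\,:\,\mu_i=\nu_i\}-3}.
$$

The law of $\Xi$ is unchanged when the $\Xi_a$, $a\ge1$, are multiplied by arbitrary phases and the $\Xi_{-a}$ by their conjugates. The triples in $B'$ contain no pair of opposite entries. So $\ip{\Phi_\mu}{\Phi_\nu}$ and $\ip{\Phi_{\mu'}}{\Phi_\nu}$ are orthogonal unless $\mu'$ is a permutation of $\mu$.

Triples with an entry larger than $3L$ in absolute value are negligible. Among the other triples $\mu\neq\nu$, there are $O(L^2)$ that agree with $\nu$ in no place, $O(L)$ that agree in one place, and none that agree in two. Their total contribution to $S_L$ has mean square $O(1/L)$. The same count of cycles shows that $\|\Phi_\nu\|^2$ differs from $\prod_i\int_I\E|\Xi_{\nu_i}|^2dr$ by $O(L^{-1/2})$ in $L^2$. This product tends to $(2\log\frac32)^3$, which proves the claim.

The variable $S_L\prod_i\Xi_{\nu_i}(1)$ is known, since $B'$ and the products $\Xi_{\nu_i}(1)\overline{\Xi_{\nu_i}(r_i)}$ are. Letting $L\to\infty$ shows that $\prod_i\Xi_{\nu_i}(1)$ is known. Almost surely no $\Xi_a(1)$ vanishes. Let $\Xi^*$ be the rotation of $\Xi$ with $\Xi_1^*(1)>0$. The triples $(1,a,-a-1)$ determine $\Xi^*_a(1)$ for all $a\ge1$ by induction. The second moments then determine every $\Xi_a^*(r)$. \qed

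\begin{thebibliography}{99}

\bibitem{rigid} A. Balanov, T. Bendory and D. Edidin, \emph{Orbit recovery under the rigid motions group}, arXiv:2512.07405.

\bibitem{chaos} A. S. Bandeira, K. Lucca, P. Nizi\'c-Nikolac and R. van Handel, \emph{Matrix chaos inequalities and chaos of combinatorial type}, Proc. STOC, 2025.

\bibitem{bandeira} A. S. Bandeira, J. Niles-Weed and P. Rigollet, \emph{Optimal rates of estimation for multi-reference alignment}, Math. Stat. Learn. 2 (2020).

\bibitem{barnett} A. Barnett, L. Greengard, A. Pataki and M. Spivak, \emph{Rapid solution of the cryo-EM reconstruction problem by frequency marching}, SIAM J. Imaging Sci. 10 (2017).

\bibitem{toward} T. Bendory, N. Boumal, W. Leeb, E. Levin and A. Singer, \emph{Toward single particle reconstruction without particle picking: breaking the detection limit}, arXiv:1810.00226.

\bibitem{source} T. Bendory, T.-Y. Lan, N. F. Marshall, I. Rukshin and A. Singer, \emph{Multi-target detection with rotations}, arXiv:2101.07709.

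\bibitem{dou} Z. Dou, Z. Fan and H. Zhou, \emph{Rates of estimation for high-dimensional multi-reference alignment}, arXiv:2205.01847.

\bibitem{haagerup} U. Haagerup and G. Pisier, \emph{Bounded linear operators between $C^*$-algebras}, Duke Math. J. 71 (1993).

\bibitem{weibull} A. K. Kuchibhotla and A. Chakrabortty, \emph{Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression}, Inf. Inference 11 (2022).

\bibitem{liyau} P. Li and S.-T. Yau, \emph{On the Schr\"odinger equation and the eigenvalue problem}, Comm. Math. Phys. 88 (1983).

\bibitem{functional} A. Little, D. Sanz-Alonso, M. Sweeney and R. Yang, \emph{Functional multi-target detection via bispectrum inversion}, arXiv:2605.31579.

\bibitem{marshall} N. F. Marshall, T.-Y. Lan, T. Bendory and A. Singer, \emph{Image recovery from rotational and translational invariants}, arXiv:1910.10006.

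\bibitem{remez} G. Mastroianni and V. Totik, \emph{Weighted polynomial inequalities with doubling and $A_\infty$ weights}, Constr. Approx. 16 (2000).

\bibitem{romanov} E. Romanov, T. Bendory and O. Ordentlich, \emph{Multi-reference alignment in high dimensions: sample complexity and phase transition}, SIAM J. Math. Data Sci. 3 (2021).

\bibitem{sadler} B. M. Sadler and G. B. Giannakis, \emph{Shift- and rotation-invariant object reconstruction using the bispectrum}, J. Opt. Soc. Amer. A 9 (1992).

\bibitem{weicht} T. Weicht and A. S. Wein, \emph{Beyond frequency marching: orbit recovery in dihedral and projected multireference alignment}, arXiv:2606.11701.

\end{thebibliography}

\end{document}
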